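\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\title{A Short Finite Sample Analysis of the Stochastic Gradient Algorithm
with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yin and Krishnamurthy that the
projected stochastic gradient algorithm has mean square error $O(1/n)$ when the
objective is convex and locally quadratic and the noise has summable mixing
rates. An explicit Lyapunov function removes the need to localize the iterates,
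and a finite telescoping sum controls the correlation. The proof uses no almost
sure convergence theorem and no perturbation of the Lyapunov function.
\end{abstract}

\section{Introduction}
In learning applications one wants to know the error of a stochastic gradient
algorithm after finitely many steps, and the data are often correlated. Yin and
Krishnamurthy \cite{YK24} treat this question for mixing noise. Their main
theorem bounds the mean square error at time $n$ by $K/n$, and logarithmic
regret follows. The purpose of this paper is to give a simpler proof.

There are two difficulties. First, the curvature of the objective is known only
near the minimizer. In \cite{YK24} this is handled by quoting an almost sure
rate of convergence from \cite{Chen02}. Second, the current iterate is
correlated with the current noise. In \cite{YK24} this is handled by adding an
infinite series of conditional expectations to the Lyapunov function,
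estimating the series and its increments, and removing it at the end. We
replace the first argument by a pointwise inequality for one explicit function,
and the second by the identity
\begin{equation}\label{eq:id}
 k a_k=\sum_{j=1}^k a_j+\sum_{j=2}^k (j-1)(a_j-a_{j-1}),
\end{equation}
which is obtained by summing the differences $ja_j-(j-1)a_{j-1}$.

The setting is as follows. A convex expected cost $C:\reals^p\to\reals$ has
minimizer $\theta^*$, which lies in the interior of a compact convex set $G$.
Writing $[\cdot]_G$ for the Euclidean projection onto $G$, the algorithm is
\begin{equation}\label{eq:alg}
 \theta_{k+1}=\Big[\theta_k-\frac{1}{k+1}\nabla C(\theta_k,\xi_k)\Big]_G,
 \qquad k=0,1,\ldots
\end{equation}
The initial value $\theta_0$ may be random. We write $\tth=\theta-\theta^*$,
use a prime for the transpose, and use the Euclidean norm and its operator
norm.

\section{Assumptions}
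We keep the conditions of \cite{YK24} and their numbering. Let
$\F_j=\sigma(\theta_0,\xi_i:i<j)$, let $\E_j=\E(\,\cdot\mid\F_j)$, and denote
the gradient error by
\[
 e_k(\theta)=\nabla C(\theta)-\nabla C(\theta,\xi_k).
\]

\begin{description}
\item[(A1)] $C$ is convex. Both $C$ and each $C(\cdot,\xi)$ are twice
continuously differentiable. For some constants $\widetilde K_0$ and $\bar L$,
w.p.1,
\[
 \|\nabla C(0,\xi)\|\le\widetilde K_0,\qquad
 \|\nabla C(\theta,\xi)-\nabla C(0,\xi)\|\le\bar L\|\theta\|.
\]

\item[(A2)] The sequence $\{\xi_k\}$ is bounded, stationary and uniformly
mixing. There are summable sequences of positive numbers $\{\psi_i\}_{i\ge0}$
and $\{\bar\psi_i\}_{i\ge0}$ such that, for every $\theta$ and all $j\le k$,
\[
 \text{(a) } \E C(\theta,\xi_k)=C(\theta),\qquad
 \text{(b) } \|\E_j e_k(\theta)\|\le\psi_{k-j},\qquad
 \text{(c) } \|\E_j\nabla e_k(\theta)\|\le\bar\psi_{k-j}.
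\]

\item[(A3)] Some nonnegative, twice continuously differentiable function $U$,
tending to infinity with $\|\theta\|$, satisfies
$\nabla U(\theta)'\nabla C(\theta)>0$ whenever $\theta\ne\theta^*$.

\item[(A4)] $C(\theta)=\frac12\tth'B\tth+D(\theta)$, where $B$ is symmetric
with all eigenvalues at least $\lambda>1$, and
$\|\nabla D(\theta)\|\le K_2\|\tth\|^{1+\alpha}$ with $K_2,\alpha>0$.
\end{description}

\begin{rem}\label{rem:cond}
Items (a) and (b) below spell out two conventions that are tacit in
\cite{YK24}. They are in force throughout.
\begin{itemize}
\item[(a)] The set $G$ is convex, so the projection is well defined and
\begin{equation}\label{eq:proj}
 \|[y]_G-z\|\le\|y-z\|,\qquad y\in\reals^p,\ z\in G.
\end{equation}
The theorem is false for general compact sets. For example, take
$C(\theta,\xi)=3\theta^2/4$, $G=[-1,1]\cup\{5\le|\theta|\le80\}$ and
$\theta_0=-80$. Nearest point projection gives the iterates
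$40,10,5,5,5,\ldots$, although $\theta^*=0$.

\item[(b)] Conditional expectation may be interchanged with integration of the
Hessian along a segment in $G$. Applying $\E_j$ to
$e_k(x)-e_k(y)=\int_0^1\nabla e_k(y+t(x-y))(x-y)\,dt$ then puts (A2)(c) in the
form
\begin{equation}\label{eq:lip}
 \|\E_j[e_k(x)-e_k(y)]\|\le\bar\psi_{k-j}\|x-y\|,\qquad x,y\in G.
\end{equation}
This is also how (A2)(c) is used in \cite{YK24}, in the estimate of the term
$T_{12}$ there. Fubini's theorem justifies the interchange whenever
$\E\|\nabla^2C(\theta,\xi_0)\|$ is bounded on $G$. As the noise is bounded,
this holds in particular if the continuity in (A1) is joint in $(\theta,\xi)$.

\item[(c)] We make no use of (A3). From (A2) we need only (b) and
\eqref{eq:lip}. Dependence of $\bar L$ on $\xi$ is covered in
Remark~\ref{rem:L}.
\end{itemize}
\end{rem}

\section{Main result}
The bound is expressed through the following constants, all deterministic.
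\begin{enumerate}
\item Put $M=\widetilde K_0+\bar L\max_{\theta\in G}\|\theta\|$. By (A1),
$\|\nabla C(\theta,\xi_k)\|\le M$ on $G$ w.p.1.
\item Put $\rho_i=\psi_i+\bar\psi_i$ and $\Psi=\sum_{i\ge0}\rho_i$. By (A2),
$\Psi<\infty$.
\item Put $r=((\lambda-1)/K_2)^{1/\alpha}$ and define the smooth function
\begin{equation}\label{eq:V}
 V(\theta)=\|\tth\|^2\exp\big(\|\tth\|^2/r^2\big).
\end{equation}
Let $H$ bound $\|\nabla V\|$ and $\|\nabla^2V\|$ on the compact set of points
within distance $M$ of $G$.
\end{enumerate}

\begin{theorem}\label{thm:mse}
Under {\rm(A1)}, {\rm(A2)} and {\rm(A4)}, the iterates \eqref{eq:alg} satisfy
\[
 \E\|\theta_n-\theta^*\|^2\le\frac Kn\qquad\text{for every } n\ge1,
\]
where $K=\max\big\{H(1+M)\Psi+HM^2/2,\ (\diam G)^2\big\}$.
\end{theorem}

This contains the main theorem of \cite{YK24}, which asserts the bound with an
unspecified constant for $n$ beyond a threshold $\kappa_+$. Their regret bound
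follows in the same way as there. For a starting time $\kappa$, let
$\regret_n=\sum_{k=\kappa}^n[C(\theta_k)-C(\theta^*)]$, and put
$L=\frac12\max_{\theta\in G}\|\nabla^2C(\theta)\|$.

\begin{corollary}
Under the same conditions, $\E\regret_n\le KL\log n$ for $n\ge\kappa\ge2$. For
$\kappa=1$ the bound is $KL(1+\log n)$.
\end{corollary}

\begin{proof}
Since $\nabla C(\theta^*)=0$, Taylor's formula gives
$C(\theta)-C(\theta^*)\le L\|\tth\|^2$ on $G$. Now use Theorem~\ref{thm:mse}
and $\sum_{k=2}^n1/k\le\log n$.
\end{proof}

Two methods for correlated noise are in common use. The first conditions on the
past at a single lag $\tau$; see \cite{BRS18,SY19}, the short proof in
\cite{Mit24}, and the survey \cite{CM26}. Under (A2) it bounds the bias at time
$k$ by a multiple of $\psi_\tau+\tau/k$. This loses a logarithm even for
geometric mixing, so it does not give Theorem~\ref{thm:mse}. The second method
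avoids the loss by constructing a correction term, either a perturbation of the
Lyapunov function \cite{KY03,YK24} or, for Markov noise, a solution of the
Poisson equation \cite{BMP90,HM24}. Our argument involves the same conditional
means as these corrections. We sum them over the past of a fixed time, and this
bounds the bias at that time directly.

The ingredients of our proof have precedents. Telescoping over the past, with a
separate mixing bound for each increment, is familiar from the Lindeberg method
for dependent variables; see Rio \cite{Rio97}. Gadat and Panloup \cite{GP17}
use Lyapunov functions of the form $C^q e^{\phi(C)}$ to compensate for a weak
drift, with martingale noise and steps $n^{-\beta}$, $\beta<1$. The function
\eqref{eq:V} is a variant that depends only on the distance to $\theta^*$,
which suits the projection, and it is scaled to give the drift constant needed
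for steps $1/n$. Summation with the weights $k(k+1)$ is the device of
Lacoste-Julien, Schmidt and Bach \cite{LSB12}.

\section{Proof of Theorem~\ref{thm:mse}}
Let $f_k(\theta)=\nabla V(\theta)'e_k(\theta)$. We use two properties of $V$.

\begin{itemize}
\item {\em Property 1 (drift).} For every $\theta$, we have
$\nabla V(\theta)'\nabla C(\theta)\ge2V(\theta)$.

To see this, write $\tth=tu$ with $t\ge0$ and $\|u\|=1$. If $t\le r$, then (A4)
gives $u'\nabla C(\theta^*+tu)\ge(\lambda-K_2t^\alpha)t\ge t$. By convexity the
left side is nondecreasing in $t$, so it is at least $r$ when $t\ge r$. Hence
$\tth'\nabla C(\theta)\ge\min\{t^2,r^2\}$, and
\[
 \nabla V(\theta)'\nabla C(\theta)
 =2e^{t^2/r^2}\Big(1+\frac{t^2}{r^2}\Big)\,\tth'\nabla C(\theta)
 \ge2e^{t^2/r^2}t^2=2V(\theta).
\]

\item {\em Property 2 (bias).} For every $k\ge1$, we have
$k\,|\E f_k(\theta_k)|\le H(1+M)\Psi$.
\end{itemize}

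We deduce the theorem and then verify Property 2. Since $V$ increases with
$\|\tth\|$, \eqref{eq:proj} gives $V([y]_G)\le V(y)$. For $k\ge1$ we have
$\theta_k\in G$, so Taylor's formula and Property 1 yield
\begin{align}
 V(\theta_{k+1})
 &\le V(\theta_k)-\frac{\nabla V(\theta_k)'\nabla C(\theta_k,\xi_k)}{k+1}
      +\frac{HM^2}{2(k+1)^2}\notag\\
 &\le\frac{k-1}{k+1}V(\theta_k)+\frac{f_k(\theta_k)}{k+1}
      +\frac{HM^2}{2(k+1)^2}.\label{eq:step}
\end{align}
Multiply by $k(k+1)$ and take expectations. By Property 2,
\begin{equation}\label{eq:rec}
 k(k+1)\,\E V(\theta_{k+1})\le(k-1)k\,\E V(\theta_k)+K.
\end{equation}
Summing over $k=1,\ldots,n-1$ gives $(n-1)n\,\E V(\theta_n)\le(n-1)K$. As
$\|\tth\|^2\le V(\theta)$, the theorem follows for $n\ge2$. For $n=1$ it holds
because $\theta_1\in G$.

\medskip
{\em Proof of Property 2.} Let $1\le j\le k$ and $x,y\in G$. We have
\[
 f_k(x)-f_k(y)=[\nabla V(x)-\nabla V(y)]'e_k(x)+\nabla V(y)'[e_k(x)-e_k(y)].
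\]
Thus (A2)(b) and \eqref{eq:lip} give, w.p.1,
\begin{equation}\label{eq:mix}
 |\E_jf_k(x)|\le H\rho_{k-j},\qquad
 |\E_j[f_k(x)-f_k(y)]|\le H\rho_{k-j}\|x-y\|.
\end{equation}
These bounds remain true for $\F_j$-measurable random points $x,y\in G$. This
is immediate if $x,y$ take finitely many values. The general case follows by
approximation and dominated convergence, since $f_k$ is continuous and
uniformly bounded on $G$.

Now apply \eqref{eq:id} with $a_j=f_k(\theta_j)$, keeping the noise index $k$
fixed:
\[
 kf_k(\theta_k)=\sum_{j=1}^kf_k(\theta_j)
 +\sum_{j=2}^k(j-1)\big[f_k(\theta_j)-f_k(\theta_{j-1})\big].
\]
Both $\theta_j$ and $\theta_{j-1}$ are $\F_j$-measurable, and
$\|\theta_j-\theta_{j-1}\|\le M/j$ for $j\ge2$ by \eqref{eq:alg} and
\eqref{eq:proj}. Conditioning the $j$th term of each sum on $\F_j$ and using
\eqref{eq:mix}, we get
\[
 k\,|\E f_k(\theta_k)|\le H\sum_{j=1}^k\rho_{k-j}+HM\sum_{j=2}^k\rho_{k-j}
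 \le H(1+M)\Psi.
\]
This proves Property 2, and with it the theorem. \hfill\qedsymbol

\begin{rem}
The argument in \cite{YK24} requires $K_2\|\tth_n\|^\alpha<\lambda-1$ w.p.1 for
all $n$ beyond a deterministic time. Almost sure convergence by itself provides
only a random time, so that route needs a further estimate for the paths that
arrive late. The question does not arise here, because Property 1 holds
everywhere. The factor $H$ pays for the weak drift far from $\theta^*$, and we
have not tried to make it small.
\end{rem}

\begin{rem}\label{rem:L}
It is noted in \cite{YK24} that $\bar L$ may depend on $\xi$, although the
proof there absorbs it into a constant. Our proof needs only
$\E\bar L(\xi_0)^2<\infty$. Put
$M_k=\widetilde K_0+\bar L(\xi_k)\max_G\|\theta\|$. For some constant $H_1$,
\[
 V([\theta+u]_G)\le V(\theta)+\nabla V(\theta)'u+H_1\|u\|^2,
 \qquad\theta\in G,\ u\in\reals^p.
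\]
For $\|u\|\le1$ this follows from Taylor's formula as before, and for $\|u\|>1$
from the boundedness of $V$ and $\nabla V$ on $G$. So \eqref{eq:step} holds
with $H_1M_k^2$ in place of $HM^2/2$. Since
$\|\theta_j-\theta_{j-1}\|\le M_{j-1}/j$ and $\sup_G|f_k|$ is integrable,
Property 2 holds with $\E M_0$ in place of $M$, where $H$ need only bound the
two derivatives of $V$ on $G$. Hence \eqref{eq:rec} holds with a new constant.
\end{rem}

\begin{rem}
The rate $O(1/n)$ persists if (A4) is assumed only with $\lambda>1/2$. Choose
$\mu$ with $1/2<\mu<\min\{\lambda,1\}$ and take
$r=((\lambda-\mu)/K_2)^{1/\alpha}$. The proof of Property 1 now gives
$\nabla V'\nabla C\ge2\mu V$, and Property 2 is unchanged. With $\delta=2\mu-1$
and $w_k=k\,\E V(\theta_k)$, inequality \eqref{eq:rec} becomes
$w_{k+1}\le(1-\delta/k)w_k+K/k$. By induction,
$w_k\le\max\{w_1,K/\delta\}$. Applying this to $c_0C$ covers the step sizes
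$c_0/(k+1)$ whenever $c_0\lambda>1/2$.
\end{rem}

\end{document}
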